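# Distributed Online Learning via Randomized Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that take turns answering an adversarial sequence of $T$ queries, where each loss is revealed only to the agent that incurred it. For smooth, strongly convex losses, a centralized learner has regret of order $\log T$, and silent agents have regret of order $N\log T$. We determine the communication needed to remove the factor $N$ against an oblivious adversary. With $O(\kappa N\log^2T)$ messages, where $\kappa$ is the condition number, the agents match the centralized bound in expectation up to any fixed factor $1+\varepsilon$. With a small constant fraction of that budget, every protocol has regret of order $N\log T$, provided that $N,\kappa\le T^{1/10}$. Earlier approaches need a number of messages that is polynomial in $T$. For least-squares regression in dimension $d$, we obtain the centralized rate with $O(Nd\log^4T)$ messages by combining threshold triggers with random triggers. We also prove that neither kind of trigger suffices alone.

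## 1 Introduction

A prediction service often runs on many machines, each of which answers some of the queries and sees only the feedback on its own answers. Forwarding every observation reproduces a centralized learner at the price of about $T$ messages. Learning separately costs no messages, but then each machine pays for the same lesson again.

For i.i.d. data, mini-batching resolves this conflict. For worst-case data, a stale model can be wrong in the same direction throughout a batch, and the regret guarantee deteriorates with the batch length. Kanade et al. (2012) therefore asked for the trade-off between communication and regret on worst-case inputs, and studied it for linear losses. To our knowledge, the question has remained open for curved losses such as the square loss. There the centralized regret is only logarithmic, which leaves very little room for stale predictions.

We settle the question for smooth, strongly convex losses. Our method shares ingredients with the event-based scheme of Er, Trimpe and Muehlebach (2024) for offline optimization. It combines send-on-delta thresholds, random triggers and rare resets with an over-relaxed iteration. Its analysis treats the communication error as a disturbance that a quadratic storage function absorbs. In the online setting this disturbance cannot be kept small. We instead use random triggers to center it, and over-relaxation to dissipate its energy across time scales.

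**Related Work:** Our model is the site prediction model of Kanade et al. (2012). For a fixed number of experts, they improve on silent agents with $O(T/N^{a})$ messages, where $0<a<1/5$. We use their insight that rare, randomly placed communication can earn negative regret that pays for the silent periods. Woodruff and Zhou (2026) consider a different model, in which every loss is split among the servers.

For strongly convex losses, synchronizing every $k$ rounds gives regret $O(k\log T)$ through results on delayed feedback (Joulani et al., 2013). Low-switching algorithms reach polylogarithmic regret with roughly $\sqrt T$ changes of the model (Sherman and Koren, 2021), each of which would have to be broadcast. Distributed mini-batching (Dekel et al., 2012) assumes stochastic data. Existing event-triggered online methods tie their guarantees to the cumulative loss (Kamp et al., 2014) or to the thresholds (Zhang et al., 2023). Another line of work shortens the messages but communicates in every round (van der Hoeven et al., 2021; Yang et al., 2026).

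Several of our tools have earlier origins. Telescoping over dyadic window lengths comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Our gains obey a recursion like that of Takimoto and Warmuth (2000). The threshold counter is that of Cormode et al. (2011), and resetting when the design matrix has grown is common in linear bandits (Abbasi-Yadkori et al., 2011). Our lower bounds recenter quadratic losses as in Abernethy et al. (2008).

**Contributions:**

**(i)** We attain $1+\varepsilon$ times the centralized regret bound with $O(\varepsilon^{-1}\kappa N\log^2T)$ messages, for any assignment of queries to agents.

**(ii)** We prove that $\kappa N\log^2T$ is optimal in all three parameters. The lower bound permits unlimited message lengths and arbitrary triggers, and it accounts for the information conveyed by silence.

**(iii)** We extend the method to least squares, where the losses are not strongly convex.

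**(iv)** We show that deterministic protocols need exponentially more messages as a function of $T$. For least squares, so do protocols whose timing ignores the data.

**Outline:** Sec. 2 gives the model, the basic algorithm and the matching bounds. Sec. 3 generalizes the algorithm to a clock driven by the data. Sec. 4 states the dissipation inequality behind both algorithms. All proofs are in Apps. A–E.

## 2 Event-Based Distributed Online Learning

An oblivious adversary fixes agents $i_1,\dots,i_T\in\{1,\dots,N\}$ and losses $f_1,\dots,f_T$, where $T\ge2$. In round $t$, the agents may first exchange messages with a server. Agent $i_t$ then outputs $x_t\in\mathbb R^d$, and it alone observes $f_t$. All nodes know $t$, $T$ and the parameters below.

**Assumption 2.1.** Each $f_t:\mathbb R^d\to\mathbb R$ is $m$-strongly convex and $L$-smooth, and $|\nabla f_t|\le G$ on a given closed convex set $\mathcal K$. We write $\kappa=L/m$.

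We denote the number of point-to-point messages by $C_T$ and the regret by
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Centralized gradient descent guarantees $R_T\le\frac{G^2}{2m}(1+\log T)$ (Hazan et al., 2007). Running it separately at each agent guarantees $N$ times this bound with $C_T=0$.

Alg. 1 divides time into blocks. A block has a capacity $n=2^J$, and its rounds have positions $p_t\in\{1,\dots,n\}$. All gradients $g_t$ of a block are evaluated at a common anchor $z$. The agents communicate twice per block.

**i) Reset:** Between blocks, the server collects the gradient sum and moves the anchor.

**ii) Random event:** At a uniformly random position $\tau\in\{1,\dots,n\}$, the server collects and broadcasts the window sums
$$S_j(\tau)=\sum_{t:\ \tau-2^j<p_t\le\tau}g_t,\qquad j=0,\dots,J,$$
taken over rounds of the current block. Each sum is then used for as long as it took to accumulate, through the correction
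$$h_t=n\sum_{j=0}^J\alpha_j\pi_j\,S_j(\tau)\,\mathbf 1\{\tau<p_t\le\tau+2^j\}.\tag{1}$$
Here $\pi_j=2^{-j-1}$ for $j<J$ and $\pi_J=2^{-J}$. For a parameter $\varepsilon\in(0,1]$, the over-relaxation factors are
$$\alpha_j=\frac{1+\varepsilon}{1+\varepsilon(j+1)/(J+1)},\qquad j=-1,0,\dots,J.\tag{2}$$

> **Algorithm 1: Over-Relaxed Gradient Descent with Random Events**
>
> Set $\Lambda=24\kappa(1+\log_2T)/\varepsilon$ and $t'=0$, and pick $z\in\mathcal K$. While $t'<T$:
>
> 1. Let $n$ be the largest power of two not exceeding $\max\{1,t'/\Lambda\}$. Set $t''=\min\{t'+n,T\}$ and $\eta=1/(mt'')$.
> 2. The server draws $\tau$ and broadcasts $(z,\tau)$.
> 3. For $t=t'+1,\dots,t''$, with $p_t=t-t'$, agent $i_t$ outputs $x_t=z-\eta h_t$ and records $g_t=\nabla f_t(z)$. The random event takes place after position $\tau$.
> 4. Reset: $z\leftarrow\mathrm{Proj}_{\mathcal K}\big(z-\eta\sum_{t=t'+1}^{t''}g_t\big)$ and $t'\leftarrow t''$.

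Each message holds $O(\log T)$ vectors. The following guarantee is a consequence of Thm. 4.1 and is derived in App. B.

**Corollary 2.2.** Under Assumption 2.1, Alg. 1 always sends $O(\varepsilon^{-1}\kappa N\log^2T)$ messages, and
$$\mathbb E R_T\le(1+\varepsilon)\frac{G^2}{2m}(1+\log T).$$

For the converse we allow much more general protocols. Given a shared random seed and the activation sequence, the messages delivered in round $t$ may be any function of $f_1,\dots,f_{t-1}$. The output $x_t$ may be any function of $t$ and of what agent $i_t$ has received and observed. In effect, the server sees the whole past for free.

**Theorem 2.3.** There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $N,\kappa\le T^{1/10}$, $d=1$ and $\mathcal K=[-G/(3L),G/(3L)]$. Suppose that a protocol has $\mathbb E C_T\le c\,\kappa N\log^2T$ on every sequence satisfying Assumption 2.1. Then, on some such sequence,
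$$\mathbb E R_T\ge c\,N\frac{G^2}{m}\log T.$$

The proof is in App. D. Together, the two results show that the trade-off is a threshold. A constant-factor change in the budget takes the regret from the rate of silent agents to the centralized rate.

## 3 Event-Based Learning on a Data-Driven Clock

In Sec. 2 every round advances the position by one. More generally, we give round $t$ an integer weight $w_t\ge1$, which bounds the curvature of its loss up to a common scale. The position $p_t$ is then the total weight of the block up to and including round $t$. Formula (1) is unchanged.

We apply this to least squares. Agent $i_t$ sees a feature vector $a_t\in\mathbb R^d$ with $|a_t|\le1$, may communicate, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Let
$$\Gamma=\log\det\Big(I+\sum_{t=1}^Ta_ta_t^\top\Big)\le d\log(1+T/d).$$
The centralized forecaster of Vovk (2001) and Azoury and Warmuth (2001) has regret at most $|\theta|^2+\Gamma$ against every $\theta\in\mathbb R^d$.

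> **Algorithm 2: Event-Based Least Squares** (for $T\ge256$)
>
> Set $\varepsilon=1$, and let $n=2^J$ be the largest power of two not exceeding $T/(24(1+\log_2T))$.
>
> 1. Reset: the server collects the sums needed to form $A=I+\sum_sa_sa_s^\top$ and $z=A^{-1}\sum_sy_sa_s$ over all past rounds. It draws $\tau$ and broadcasts $(A,z,\tau)$.
> 2. In round $t$, agent $i_t$ computes $b_t=A^{-1/2}a_t$ and $w_t=\lfloor T|b_t|^2\rfloor+1$. It clips $z^\top a_t$ to $[-1,1]$ to obtain $\bar y_t$.
> 3. It predicts $\hat y_t=\bar y_t+\langle b_t,h_t\rangle$ and records $g_t=(y_t-\bar y_t)b_t$. The random event takes place just before the first prediction with $p_t>\tau$.
> 4. A round that would have $p_t>n$ instead causes a reset and opens a new block, with its weight recomputed. If that weight exceeds $n$, the round forms a block by itself, with $h_t=0$.

No agent knows $p_t$, because the weights are scattered over the network. However, the algorithm only compares $p_t$ with the *marks* $\tau$, $\tau\pm2^j$ and $n$. Send-on-delta triggers make these comparisons cheap.

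**Threshold events:** A stage begins with the server knowing the exact position $p$. Let $P\ge p$ be the smallest mark not yet exceeded. The server broadcasts
$$\Delta=\frac{P+1-p}{2N}.$$
An agent sends its unreported weight as soon as that weight reaches $\Delta$. Once the reports add up to at least $N\Delta$, the server polls all agents, announces which marks are exceeded, and begins a new stage.

**Proposition 3.1.** Before each prediction, all agents know which marks $p_t$ exceeds. This costs $O(N(J+1)^2)$ messages per block.

The proof is in App. C.

## 4 Regret Analysis

In both algorithms, staying at the anchor for a whole block costs a multiple of $|\sum_tg_t|^2$. A centralized learner pays only the same multiple of $\sum_t|g_t|^2$. The next result, proved in App. A, shows that the correction earns back the difference, even after paying for its own energy.

**Theorem 4.1.** Fix vectors $g_t$ and positive integer weights $w_t$ with $\sum_tw_t\le n=2^J$. Let $\tau$ be uniform on $\{1,\dots,n\}$, and let $0\le\beta\le\varepsilon/(24n(J+1))$. Then
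$$\mathbb E\sum_t\Big(2\langle g_t,h_t\rangle-\beta w_t|h_t|^2\Big)\ge\Big|\sum_tg_t\Big|^2-(1+\varepsilon)\sum_t|g_t|^2.\tag{3}$$

**Corollary 4.2.** Alg. 2 always sends $O(N(1+\Gamma)\log^3T)$ messages. For every $\theta\in\mathbb R^d$,
$$\mathbb E\sum_{t=1}^T(y_t-\hat y_t)^2\le\sum_{t=1}^T(y_t-\theta^\top a_t)^2+|\theta|^2+12\,\Gamma.$$

Both kinds of event are needed, as we show in App. E.

**Proposition 4.3.**

(a) Let $\mathcal K=[-G/(3m),G/(3m)]$. Every deterministic protocol that always sends at most $C$ messages has, on some sequence satisfying Assumption 2.1,
$$R_T\ge\frac{NG^2}{144\,m}\Big\lfloor\log_2\frac{T}{64N(C+1)}\Big\rfloor.$$

(b) Consider a least-squares protocol whose message times do not depend on the data, and which has $\mathbb EC_T\le\lfloor T/N\rfloor/2$. There is a sequence with $d=1$ on which its expected loss is at least $N/2$, while some $\theta\in\{-1,1\}$ has zero loss.

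Four remarks help to interpret these results.

**(i)** If every $\alpha_j$ were one, $h_t$ would be an unbiased estimate of the sum of the earlier gradients of the block. The learner would follow gradient descent up to a centered disturbance, whose energy can far exceed the target regret. The small decrements $\alpha_{j-1}-\alpha_j$ absorb that energy one scale at a time.

**(ii)** One logarithm in Cor. 2.2 counts the doublings of $t$. The other counts the time scales over which the adversary can spread the correlation between agents.

**(iii)** The outputs of Alg. 1 may leave $\mathcal K$, but only by $\eta|h_t|\le2\eta n(J+1)G\le\varepsilon G/(12L)$ in blocks with $n\ge2$. For losses such as $|x-y_t|^2$ with $y_t\in\mathcal K$, projecting them back can only reduce the loss.

**(iv)** For $m=L=1$, the losses in Apps. D and E are square losses with $a_t=1$ and $|y_t|\le1$, up to rescaling and additive constants. Thm. 2.3 and Prop. 4.3(a) therefore apply to least squares as well, with different constants.

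## 5 Conclusion

For smooth, strongly convex losses chosen by an oblivious adversary, $\Theta(\kappa N\log^2T)$ messages separate the regret of isolated agents from that of a centralized learner. Least squares also needs only polylogarithmically many messages per agent and dimension.

**Limitations:** The upper bounds hold in expectation, and on some sequences they rely on rare, large gains. We prove no high-probability bound. Messages are assumed to arrive before the next prediction. The lower bound covers $N,\kappa\le T^{1/10}$, and for least squares a gap of $d\log^2T$ remains. Linear losses are not treated.

**Discussion:** Er et al. (2024) observed in experiments that adding random triggers to thresholds often improves the trade-off between communication and accuracy. In online learning, the benefit is provable and exponential. It would be interesting to know whether it extends to the logistic and logarithmic losses.

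## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
- G. Cormode, S. Muthukrishnan, K. Yi. Algorithms for distributed functional monitoring. ACM Trans. Algorithms, 2011.
- O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.
- A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Trans. Computation Theory, 2013.
- G. D. Er, S. Trimpe, M. Muehlebach. Distributed event-based learning via ADMM. arXiv:2405.10618, 2024.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
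- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- M. Kamp, M. Boley, D. Keren, A. Schuster, I. Sharfman. Communication-efficient distributed online prediction by dynamic model synchronization. ECML PKDD, 2014.
- V. Kanade, Z. Liu, B. Radunović. Distributed non-stochastic experts. NeurIPS, 2012.
- M. Qiao, G. Valiant. A theory of selective prediction. COLT, 2019.
- U. Sherman, T. Koren. Lazy OCO: Online convex optimization on a switching budget. COLT, 2021.
- E. Takimoto, M. Warmuth. The minimax strategy for Gaussian density estimation. COLT, 2000.
- D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. arXiv:2102.07521, 2021.
- V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.
- D. Woodruff, S. Zhou. Better bounds for the distributed experts problem. ICLR, 2026.
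- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
- K. Zhang, X. Yi, Y. Li, M. Cao, T. Chai, T. Yang. Distributed online constrained convex optimization with event-triggered communication. arXiv:2311.01957, 2023.

## A Proof of Thm. 4.1

Define $S_j(k)$ for every integer $k$ by the formula in Sec. 2, and let $S=\sum_tg_t$. For $0\le j\le J$, set
$$q_j=2^{-j}\sum_{k\in\mathbb Z}|S_j(k)|^2,\qquad X_j=\sum_{k=1}^n\langle S_j(k),S_j(k+2^j)\rangle.$$
Also set $q_{J+1}=|S|^2$. The positions are distinct, so $q_0=\sum_t|g_t|^2$.

*Gain.* The summand of $X_j$ vanishes for $k\le0$ and for $k\ge n$, so its sum may be taken over $\mathbb Z$. For $j<J$, we square the identity $S_{j+1}(k+2^j)=S_j(k)+S_j(k+2^j)$ and sum over $k$. This gives $q_{j+1}=q_j+2^{-j}X_j$.

For $j=J$, we have $S=S_J(k)+S_J(k+n)$ for $1\le k\le n$, and $S_J$ vanishes outside $\{1,\dots,2n\}$. Squaring and summing gives $n|S|^2=nq_J+2X_J$.

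In both cases $q_{j+1}-q_j=2\pi_jX_j$. By (1), $\sum_t\langle g_t,h_t\rangle=n\sum_j\alpha_j\pi_j\langle S_j(\tau),S_j(\tau+2^j)\rangle$. Therefore
$$2\,\mathbb E\sum_t\langle g_t,h_t\rangle=\sum_{j=0}^J\alpha_j(q_{j+1}-q_j).\tag{4}$$

*Energy.* If $S_j(\tau)\ne0$, some round $s$ has $\tau-2^j<p_s\le\tau$. The rounds with $\tau<p_t\le\tau+2^j$ then have total weight at most $\tau+2^j-p_s<2^{j+1}$.

Let $\sigma_j=\alpha_j2^{-j/2}|S_j(\tau)|$. We expand $|h_t|^2$, apply the weight bound to the smaller index of each pair, and use $\pi_j\le2^{-j}$:
$$\sum_tw_t|h_t|^2\le2n^2\sum_{j,l}2^{-|j-l|/2}\sigma_j\sigma_l\le12n^2\sum_j\sigma_j^2.$$
The last step uses $2\sigma_j\sigma_l\le\sigma_j^2+\sigma_l^2$ and $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$. Averaging over $\tau$ yields
$$\mathbb E\sum_tw_t|h_t|^2\le12n\sum_{j=0}^J\alpha_j^2q_j.\tag{5}$$

*Dissipation.* By (2) and the bound on $\beta$,
$$\alpha_{j-1}-\alpha_j=\frac{\varepsilon\,\alpha_{j-1}\alpha_j}{(1+\varepsilon)(J+1)}\ge\frac{\varepsilon\,\alpha_j^2}{2(J+1)}\ge12n\beta\alpha_j^2.$$
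The storage function $V_j=\alpha_{j-1}q_j$ thus satisfies
$$\alpha_j(q_{j+1}-q_j)-12n\beta\alpha_j^2q_j\ge V_{j+1}-V_j.$$
Sum over $j$ and apply (4) and (5). The left side of (3) is at least $V_{J+1}-V_0=|S|^2-(1+\varepsilon)q_0$. ∎

For a block with one round and $h_t=0$, inequality (3) holds trivially for every $\beta$.

## B Proofs of the Regret Bounds

In both algorithms, the blocks, anchors, weights and vectors $g_t$ are determined by the data and do not depend on the random positions. Thm. 4.1 therefore applies to each block.

### B.1 Proof of Cor. 2.2

Consider a block $(t',t'']$ with anchor $z$, next anchor $z^+$ and gradient sum $S$, and fix $x\in\mathcal K$. The projection gives
$$|z^+-x|^2\le|z-x|^2-2\eta\langle S,z-x\rangle+\eta^2|S|^2.$$
Together with strong convexity and $\eta=1/(mt'')$, this implies
$$\sum_t\big(f_t(z)-f_t(x)\big)\le\frac{mt'}2|z-x|^2-\frac{mt''}2|z^+-x|^2+\frac\eta2|S|^2.\tag{6}$$
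Smoothness gives
$$f_t(x_t)-f_t(z)\le-\frac\eta2\big(2\langle g_t,h_t\rangle-L\eta|h_t|^2\big).$$
If $n\ge2$, then $L\eta\le\kappa/t'\le\kappa/(n\Lambda)\le\varepsilon/(24n(J+1))$. If $n=1$, then $h_t=0$. In either case (3) holds with $\beta=L\eta$, so
$$\mathbb E\sum_t\big(f_t(x_t)-f_t(z)\big)\le-\frac\eta2|S|^2+(1+\varepsilon)\frac\eta2\sum_t|g_t|^2.\tag{7}$$
We add (6) and (7) and sum over the blocks. The terms $|S|^2$ cancel and the distances telescope. Since $\eta\le1/(mt)$ for every round $t$ of a block, we obtain $\mathbb ER_T\le(1+\varepsilon)\frac{G^2}{2m}\sum_{t\le T}1/t$.

A block with $t'\in[2^k,2^{k+1})$ has $n\ge2^k/(2\Lambda)$, so there are at most $2\Lambda+1$ such blocks. Hence there are $O(\Lambda\log T)$ blocks, each of which uses at most $4N$ messages. ∎

### B.2 Proof of Cor. 4.2

Let $V$ and $V^+$ be the minimum of $|\theta|^2+\sum_s(y_s-\theta^\top a_s)^2$ before and after a block. Before the block, this function equals $V+|v|^2$, where $v=A^{1/2}(\theta-z)$.

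Write $r_t=y_t-\bar y_t$. Clipping moves the prediction toward $y_t$ without crossing it, so $r_t(y_t-z^\top a_t)\ge r_t^2$. Hence
$$(y_t-\theta^\top a_t)^2\ge2r_t(y_t-\theta^\top a_t)-r_t^2\ge r_t^2-2\langle v,g_t\rangle.$$
Summing over the block and minimizing over $v$ gives $V^+-V\ge\sum_tr_t^2-|\sum_tg_t|^2$.

Since $|b_t|^2\le w_t/T$, the learner's loss satisfies
$$(y_t-\hat y_t)^2\le r_t^2-2\langle g_t,h_t\rangle+\frac{w_t}{T}|h_t|^2.$$
The choice of $n$ permits $\beta=1/T$ in (3). Using $|r_t|\le2$, we obtain
$$\mathbb E\sum_t(y_t-\hat y_t)^2\le V^+-V+8\sum_t|b_t|^2.$$

Each block has $\sum_t|b_t|^2\le1$. It therefore increases $\log\det A$ by at least $\log(1+\sum_t|b_t|^2)\ge(\log2)\sum_t|b_t|^2$. Consequently $\sum_{t\le T}|b_t|^2\le\Gamma/\log2$. Summing over the blocks proves the regret bound, as $8/\log2<12$.

To count the blocks, note that the matrix $A^+$ after a block satisfies $A^+\preceq2A$. The weight of a round before recomputation is thus at most three times its final weight. For every block but the last, its total weight plus three times the weight of the next round therefore exceeds $n$. The number of blocks is at most
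$$1+\frac4n\sum_{t\le T}w_t\le1+\frac{4T}n\Big(1+\frac\Gamma{\log2}\Big)=O\big((1+\Gamma)\log T\big).$$
By Prop. 3.1, each block costs $O(N\log^2T)$ messages. ∎

## C Bound on the Number of Threshold Events

While a stage lasts, the reported weight is below $N\Delta$ and each agent withholds less than $\Delta$. The position is thus below $p+2N\Delta=P+1$, so no mark is exceeded unnoticed.

A stage contains at most $N$ reports and costs $O(N)$ messages. It reduces the integer $P+1-p\le n+1$ by at least half. Each of the at most $2J+4$ marks therefore takes at most $J+2$ stages. This proves Prop. 3.1. ∎

## D Proof of Thm. 2.3

We construct noise that is i.i.d. for each agent but strongly correlated across agents. The correlation is spread over $\Theta(\log T)$ time scales, so that learning the entire past at one moment is worth only $O(1/(L\log T))$.

Replacing $f_t$ by $\gamma^2f_t(\cdot/\gamma)$ preserves $m$ and $L$, and scales $G$ by $\gamma$ and the regret by $\gamma^2$. We may therefore take $G=3$. Throughout, $T$ is sufficiently large, and the notation is local to this appendix.

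### D.1 The Loss Sequence

The agents are activated cyclically. A *pass* consists of $N$ rounds, and an *episode* consists of $n=\lceil T^{1/10}\rceil$ passes. Define $\delta=\Theta(1/\log T)$ by $\sum_{r=1}^n\delta/r=1/2$.

Independently for each episode, draw independent standard Gaussians $\xi_{1-n},\dots,\xi_{n-1}$, and let
$$(B\xi)_p=\sum_{r=1}^n\frac\delta r\,\xi_{p-r},\qquad p=1,\dots,n.$$
The row and column sums of $B$ are at most $1/2$, so $\|B\|\le1/2$. Draw independent vectors $P^1,\dots,P^N\sim\mathcal N(0,I-BB^\top)$ and set
$$Y^i=B\xi+P^i\sim\mathcal N(0,I_n).$$
In the round $t$ in which agent $i$ is active during pass $p$, let $g_t=\operatorname{sign}(Y^i_p)$.

Episodes are grouped into *epochs*. Epoch $e$ has $\ell_e=2^{e-1}\ell_1$ rounds, where $\ell_1$ is the smallest multiple of $Nn$ that is at least $\sqrt T$. The number of complete epochs within the horizon is $E=\Theta(\log T)$. Let $\zeta_e$ be the sign of the sum of all variables $\xi$ in epoch $e$, and define
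$$\theta_1=0,\qquad\theta_{e+1}=\theta_e-\nu_e\zeta_e,\qquad\nu_e=\frac{\sqrt{N/\ell_e}}{10m},\qquad D=\frac{\sqrt{N/\ell_1}}{m}.$$
The losses in epoch $e$ are
$$f_t(x)=g_t\cdot(x-\theta_e)+\psi(x-\theta_e),\qquad\psi(u)=\frac m2u^2+\frac{L-m}2(|u|-D)_+^2.$$
The rounds after epoch $E$ have loss $\frac m2(x-\theta_{E+1})^2$.

These choices give
$$\sum_e\nu_e\le D,\qquad nL^2D^2=\frac{n\kappa^2N}{\ell_1}\le2T^{-1/10}\le\delta.\tag{8}$$
In particular, all $\theta_e$ lie in $\mathcal K=[-1/L,1/L]$, and $|f_t'|\le3$ on $\mathcal K$. Thus Assumption 2.1 holds.

**Lemma D.1.** We have $\mathbb E\sum_tf_t(\theta_{E+1})\le-NE/(100m)$.

*Proof.* Epoch $e$ contains at most $2\ell_e/N$ variables $\xi$, and each $Y_p^i$ has covariance $1/2$ with their sum. The signs of two centered, jointly Gaussian variables with correlation $\rho\ge0$ have expected product $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. Hence $\mathbb E[g_t\zeta_e]\ge\frac15\sqrt{N/\ell_e}$ for $t$ in epoch $e$.

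By (8), $|\theta_{E+1}-\theta_e|\le D$, so only the first term of $\psi$ contributes. The epochs are independent, the $\zeta_e$ have mean zero, and $\ell_1+\dots+\ell_e\le2\ell_e$. The expected loss is therefore at most
$$\sum_{e=1}^E\Big(-\frac{\nu_e}5\sqrt{N\ell_e}+m\ell_e\nu_e^2\Big)=-\frac{NE}{100m}.\qquad∎$$

### D.2 The Value of One Message

Fix an agent $i$. Number its rounds $s=1,2,\dots$, and write $Y_s$ and $g_s$ for its variables.

Suppose that round $s+1$ lies in pass $p+1$ of an episode, where $0\le p<n$. Let $\mathcal F_s$ be generated by all earlier episodes and, within this episode, by $\xi_{\le p}$, $P^i_{\le p}$ and all $P^l$ with $l\ne i$. These σ-fields increase with $s$. Since $(B\xi)_{p+1}$ depends only on $\xi_{\le p}$, every loss revealed to any agent before the agent's round $s+1$ is $\mathcal F_s$-measurable.

Given $\mathcal F_s$, the remainder $Y^i_{>p}$ of the episode has law $\mathcal N(\mu_s,I-\Sigma_s)$, where $\Sigma_s=\operatorname{Cov}(\mu_s)$. Set
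$$W_s=|\mu_s|^2+\operatorname{tr}\Sigma_s.$$
After the last episode, let $\mathcal F_s$ be the full σ-field and $W_s=0$. Let $W$ be the maximum of $W_s$ over all agents and all $s$.

**Lemma D.2.** We have $\|\Sigma_s\|\le14\delta^2$. Moreover, $\mathbb E(W-w)_+\le w/T$ for $w=2\delta+112\delta^2\log T=O(1/\log T)$.

*Proof.* Let $H$ be the submatrix of $B$ with rows $>p$ and columns $\le p$. Let $B_0$ be the submatrix with rows $\le p$ and columns $\le p$.

After reversing its columns, $H$ is dominated entrywise by $\delta$ times the Hilbert matrix $(1/(a+b-1))_{a,b\ge1}$. That matrix has norm $\pi$ by Hilbert's inequality, so $\|H\|\le\pi\delta$. The value $\delta/r$ occurs at most $r$ times in $H$, so $\|H\|_F^2\le\delta/2$.

The vector $\mu_s$ is the sum of the independent vectors $H\xi_{\le p}$ and $\mathbb E[P^i_{>p}\mid P^i_{\le p}]$. We have $\operatorname{Cov}(P^i_{>p},P^i_{\le p})=-HB_0^\top$ and $\operatorname{Cov}(P^i_{\le p})\succeq\frac34I$. Therefore
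$$\Sigma_s\preceq HH^\top+\tfrac43HB_0^\top B_0H^\top\preceq\tfrac43HH^\top.$$
This gives $\|\Sigma_s\|\le14\delta^2$ and $\operatorname{tr}\Sigma_s\le2\delta/3$.

Let $\lambda=1/(56\delta^2)$. Then $2\lambda\|\Sigma_s\|\le1/2$, and
$$\mathbb Ee^{\lambda|\mu_s|^2}=\det(I-2\lambda\Sigma_s)^{-1/2}\le e^{2\lambda\operatorname{tr}\Sigma_s}.$$
Hence $\mathbb Ee^{\lambda(W_s-2\delta)}\le1$. Using $x_+\le e^{\lambda x}/\lambda$, we get $\mathbb E(W_s-w)_+\le56\delta^2/T^2\le w/T^2$. Summing over at most $T$ indices proves the claim. ∎

A *silent strategy from $s$* is a sequence $(U_k)_{k>s}$ in which each $U_k$ is a function of $\mathcal F_s$ and $Y_{s+1},\dots,Y_{k-1}$. It has *size* $\rho$ if $\sum U_k^2\le\rho^2$ within each episode, for all values of its arguments.

**Lemma D.3.** Let $U$ be a silent strategy from $s$ of size $\rho$. Let $\mathcal A\in\mathcal F_s$, and let $\sigma\ge s$ be a stopping time of $(\mathcal F_k)$. Then
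$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{s<k\le\sigma}U_kg_k\Big]\Big|\le2\rho\,\mathbb E\big[\mathbf 1_{\mathcal A}\sqrt W\big].$$

*Proof.* We first show that
$$\Big|\mathbb E\Big[\sum_{k>s}U_kg_k\,\Big|\,\mathcal F_s\Big]\Big|\le\rho\sqrt{W_s}.\tag{9}$$
Terms from later episodes have conditional mean zero, because there $Y_k$ is independent of $\mathcal F_s$ and of the agent's earlier variables. Let $X$ be the sum of the remaining terms.

If $Y^i_{>p}$ had law $\mathcal N(0,I)$, then $X$ would be a martingale transform of independent signs. It would then satisfy $\mathbb Ee^{\lambda X}\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$. The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb Q}Z\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^Z$. Applying it to $Z=\lambda X$ and optimizing over $\lambda$ bounds the left side of (9) by $\rho\sqrt{2\,\mathrm{KL}}$. Here KL is the divergence of $\mathcal N(\mu_s,I-\Sigma_s)$ from $\mathcal N(0,I)$, and
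$$2\,\mathrm{KL}=|\mu_s|^2-\operatorname{tr}\Sigma_s-\log\det(I-\Sigma_s)\le W_s,$$
because $\|\Sigma_s\|\le1/2$. This proves (9).

Now write
$$\sum_{s<k\le\sigma}U_kg_k=\sum_{k>s}U_kg_k-\sum_{s'\ge s}\mathbf 1\{\sigma=s'\}\sum_{k>s'}U_kg_k.$$
The tail $(U_k)_{k>s'}$ is a silent strategy from $s'$ of size $\rho$, and $\mathcal A\cap\{\sigma=s'\}\in\mathcal F_{s'}$. Applying (9) at $s$ and at each $s'$ proves the lemma. ∎

### D.3 The Loss of an Arbitrary Protocol

Fix the seed. The loss sequence has finite support, so the outputs take finitely many values. In epoch $e$, write $x_t-\theta_e=u_t+v_t$, where $u_t$ is the clipping of $x_t-\theta_e$ to $[-D,D]$. Then
$$f_t(x_t)\ge g_tu_t+g_tv_t+\tfrac L2v_t^2.\tag{10}$$
The losses after epoch $E$ are nonnegative.

A *segment* is a maximal run of successive predictions by one agent, within one epoch, such that no message reaches the agent between any two of them. The number $Q$ of segments satisfies $Q\le\min\{T,\,C_T+NE\}$.

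For a given agent, the event that a segment starts at $s+1$ belongs to $\mathcal F_s$. The last index of the segment containing $s+1$ is therefore a stopping time. Up to that index, the agent plays what it would play if no further message arrived. These hypothetical offsets from $\theta_e$, set to zero after the epoch, form a silent strategy from $s$. We extend the agent's rule arbitrarily to histories that cannot occur.

*The clipped part.* After clipping, this strategy has size $D\sqrt n$. We apply Lemma D.3 at every possible start of a segment and sum:
$$\Big|\mathbb E\sum_tg_tu_t\Big|\le\mathbb E\big[2QD\sqrt{nW}\big]\le\frac1L\,\mathbb E[Q(W+w)].\tag{11}$$
The last step uses $2D\sqrt{nW}\le W/L+nLD^2$ and (8).

*The remaining part.* Give a round the level $r\in\mathbb Z$ if the sum of $v^2$ over its segment, up to and including that round, lies in $(4^{r-1},4^r]$. Rounds for which this sum is zero contribute nothing. A *piece* is the set of rounds of one segment that share a level.

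The event that a piece of level $r$ starts at $s+1$ belongs to $\mathcal F_s$. On this event, take the hypothetical values of $v$ without further messages. Set them to zero from the first round at which the running sum exceeds $4^r$. The result is a silent strategy of size $2^r$. When stopped at the end of the segment, it gives exactly the sum of $g_tv_t$ over the piece. Lemma D.3 thus charges $2^{r+1}\sqrt W$ to each piece of level $r$.

Consider a segment with total energy $\mathcal E=\sum v_t^2>0$. Its pieces have distinct levels, all with $2^r<2\sqrt{\mathcal E}$. Their charges sum to at most $8\sqrt{W\mathcal E}$. Therefore
$$\mathbb E\sum_t\Big(g_tv_t+\frac L2v_t^2\Big)\ge\mathbb E\sum_{\text{segments}}\Big(\frac L2\mathcal E-8\sqrt{W\mathcal E}\Big)\ge-\frac{32}L\,\mathbb E[QW].\tag{12}$$

*Conclusion.* Lemma D.2 and $Q\le T$ give $\mathbb E[QW]\le w(\mathbb EQ+1)$. We combine (10)–(12) with Lemma D.1 and average over the seed:
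$$\mathbb ER_T\ge\frac{NE}{100m}-\frac{34w}L\big(\mathbb EC_T+NE+1\big)\ge\frac1m\Big(\frac{NE}{200}-\frac{34w}\kappa\,\mathbb EC_T\Big).$$
The second inequality holds for large $T$, since $w\to0$ and $L\ge m$.

Recall that $E=\Theta(\log T)$ and $w=O(1/\log T)$, with absolute constants. If $\mathbb EC_T\le c\kappa N\log^2T$ for a sufficiently small $c$, the right side is $\Omega(N\log T/m)$. The input distribution does not depend on the seed, so some fixed sequence attains this bound. ∎

## E Proof of Prop. 4.3

**(a)** The argument follows the idea of the adaptive lower bound of Kanade et al. (2012). Take $G=3$ and cyclic activations. Use $E=\lfloor\log_2(T/\ell_1)\rfloor$ epochs of lengths $\ell_e=2^{e-1}\ell_1$, where $\ell_1=64N(C+1)$. We may assume $E\ge1$. Epoch $e$ ends at time $t_e\in[\ell_e,2\ell_e]$, and its losses are
$$f_t(x)=g_t\cdot(x-\theta_e)+\tfrac m2(x-\theta_e)^2,\qquad\theta_1=0,\qquad\theta_{e+1}=\theta_e-\frac{S_e}{mt_e},$$
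where $S_e$ is the sum of the $g_t$ in the epoch. Later rounds have loss $\frac m2(x-\theta_{E+1})^2$. Completing the square epoch by epoch shows that $\theta_{E+1}$ has total loss $-\sum_eS_e^2/(2mt_e)$.

Before each pass, simulate the protocol twice, with all $g_t=1$ and with all $g_t=-1$. Let $l$ be the first agent that, in either simulation, receives a message during the pass before it predicts. If there is none, set $l=N+1$ and call the pass *full*. Give one uniformly random sign to agents $1,\dots,l-1$, and give $g_t=0$ to the others. If the running sum of the epoch has absolute value at least $\sqrt{N\ell_e}$ after a pass, use $g_t=0$ for the rest of the epoch.

This construction gives $|S_e|\le2\sqrt{N\ell_e}$. Hence $|\theta_e|\le7\sqrt{N/\ell_1}/m\le1/m$, and Assumption 2.1 holds. The outputs of agents $1,\dots,l-1$ do not depend on the sign, so the learner's expected loss is nonnegative.

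Each simulated pass that is not full causes a message with probability at least $1/2$. The expected number of such passes is thus at most $2C$. Let $\chi$ be the probability that epoch $e$ is cut short. The running sum is a martingale whose increment in a full pass is $\pm N$, so
$$\mathbb ES_e^2\ge\chi N\ell_e,\qquad\mathbb ES_e^2\ge N^2\big((1-\chi)\ell_e/N-2C\big).$$
Adding the two bounds gives $\mathbb ES_e^2\ge N\ell_e/4$. The expected regret is therefore at least $NE/(16m)=NEG^2/(144m)$, and some fixed sequence attains this value.

**(b)** Use cyclic activations, and choose one of the $\lfloor T/N\rfloor$ passes uniformly at random. In that pass, let $a_t=1$ and let all $y_t$ equal one uniformly random sign. Elsewhere let $a_t=y_t=0$. Taking $\theta$ equal to the sign gives zero loss.

With probability at least $1/2$, and independently of the sign, no message is sent during the chosen pass. Each of its $N$ predictions is then independent of the sign and has expected loss at least one. The expected total loss is thus at least $N/2$, and some fixed sequence attains this value. ∎
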